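\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle_n}

\title{Efficient closed-form estimators for discrete distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's method of moments avoids the normalizing constant and often gives estimators in closed form, but these estimators are in general not efficient. We show that the loss disappears if the Stein identity is averaged over pairs of observations. For every power series distribution on a rectangle in $\mathbb{N}_0^d$ (subject to a moment condition if the rectangle is infinite) we give an explicit linear system whose solution attains the Cram\'er--Rao bound. It involves no tuning constant and no preliminary estimate. In dimension one the convergence is uniform over all log-concave distributions, truncation domains and parameter values. In high dimension, polynomially many observations suffice for a model whose normalizing constant is $\#$P-hard. In contrast, an explicit function of finitely many sample means can be efficient only if the likelihood equation is explicit in the same sense.
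\end{abstract}

\noindent{{\bf{Keywords:}}} discrete distributions; asymptotic efficiency; Stein's method; truncated distributions; $U$-statistics

\section{Introduction}
The likelihood equation of a discrete model contains the derivative of the normalizing constant, which may be a special function or a sum of exponentially many terms. Stein's method of moments \cite{ebner,fischer} circumvents this. One takes an operator $\mathcal{A}_\theta$ which does not involve the normalizing constant and satisfies $\E[\mathcal{A}_\theta f(X)]=0$ under $\PP_\theta$, fixes a few test functions $f$, and solves the empirical version of these equations. If $\mathcal{A}_\theta$ is affine in $\theta$, the resulting \textit{Stein estimator} is available in closed form. Fischer \cite{fischer} develops this approach on rectangles of $\mathbb{Z}^d$ and names the loss of asymptotic efficiency as the price of explicitness. In his simulations the loss is small in dimension one, while in some multivariate examples the mean squared error is about ten times that of the maximum likelihood estimator (MLE).

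In this paper we determine when this price has to be paid. For an i.i.d.\ sample $X_1,\ldots,X_n$ we write
\begin{align*}
\overline{f(X)}=\frac1n\sum_{j=1}^n f(X_j), \qquad \av{f}=\frac{1}{n(n-1)}\sum_{j\neq l} f(X_j,X_l).
\end{align*}
We show that single averages $\overline{f(X)}$ do not suffice unless the likelihood equation is already explicit, and that double averages $\av{f}$ do suffice. The Bessel distribution $p_\theta(k)=\theta^k/(k!^2 I_0(2\sqrt\theta))$ on $\mathbb{N}_0$ illustrates both statements. No formula which combines finitely many sample means by arithmetic operations, roots, exponentials and logarithms is efficient for all $\theta$. Yet, with the convention $0/0=0$, the estimator
\begin{align}\label{bessel}
\hat\theta_n=\sum_{j\neq l}\frac{X_j^2}{X_j+X_l}\bigg/\sum_{j\neq l}\frac{1}{X_j+X_l+1}
\end{align}
is efficient for all $\theta$.

The idea is the following. The optimal test function is the Stein kernel of $\PP_\theta$, and it depends on $\theta$. It can be written as a sum over pairs of points $s,t$, weighted by $p_\theta(s)p_\theta(t)$, of paths from $s$ to $t$. If such a path passes through $x$ and we put $y=s+t-x$, then in a power series family the ratio $p_\theta(s)p_\theta(t)/(p_\theta(x)p_\theta(y))$ is free of $\theta$. Hence \textit{a second observation gives an unbiased estimate of the optimal test function}. The Stein identity holds for every value of this second observation, so its randomness does not contribute to the asymptotic variance. Two ingredients of this argument are known. The two-point representation of the univariate Stein kernel can be found in \cite{ernst}, and the encoding of a path by the complementary point $y$ is the device by which Jerrum and Sinclair \cite{js89,js93} bound mixing times of Markov chains.

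Let us compare our results with the closest approaches. The efficient two-step estimators of \cite{ebner} plug a preliminary estimate into the optimal test function, which in general brings back the distribution function of the model. On a fixed finite support, minimum chi-square methods \cite{neyman,berkson} give efficient and explicit functions of the cell frequencies, and \cite{kobayashi} constructs efficient polynomial estimating equations for algebraic models. The estimators of \cite{takenouchi,uehara,takenouchi26} are efficient without evaluating the normalizing constant, but they are defined through nonlinear optimization and their theory concerns a fixed distribution. The estimator of \cite{liu} is efficient if the score lies in the span of the chosen Stein features. Minimum kernel Stein discrepancy estimators \cite{barp} are explicit in terms of double averages for exponential families, but are in general not efficient. Recent work relating Stein estimators to score matching includes \cite{kume,nagai}. To our knowledge, a parameter-free linear Stein equation which is exactly efficient for general power series families is new, and so are the uniform bound of Theorem \ref{thm_uniform} and the converse in Theorem \ref{thm_single}.

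Our approach has limitations. Outside power series families we need a preliminary estimate (Theorem \ref{thm_general}). For general multivariate models our bound on the required sample size can be exponential in $d$. We treat one continuous example only, and we report no simulations.

We proceed as follows. Section \ref{sec_uni} introduces the estimator for univariate distributions and works out examples. Section \ref{sec_multi} contains the general theorem, the high-dimensional bound and the extension to other regular families. In Section \ref{sec_uniform} we prove that efficiency holds uniformly in the distribution and the truncation domain. Section \ref{sec_single} deals with estimators based on single averages.

\section{Estimation}\label{sec_uni}
Let $U=\{a,\ldots,b\}$ with $0\le a<b\le\infty$, and let $h$ be a known function which is positive on $U$ and zero elsewhere. We consider the power series family
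\begin{align}\label{family}
p_\theta(k)=\frac{h(k)\theta^k}{Z(\theta)},\qquad k\in U,
\end{align}
where $\theta$ lies in the interior $\Theta$ of $\{\theta>0 \,\vert\, Z(\theta)<\infty\}$. Truncation only changes $U$ and $h$. Throughout, $X$ and $Y$ are independent with distribution $\PP_\theta$, mean $\mu$ and variance $\sigma^2$. In a model with score $S_\theta$ and Fisher information $I(\theta)$ we call $\hat\theta_n$ \textit{efficient at} $\theta$ if
\begin{align}\label{efficient}
\sqrt n(\hat\theta_n-\theta)=\sqrt n\, I(\theta)^{-1}\overline{S_\theta(X)}+o_{\PP}(1).
\end{align}
The limit distribution is then $N(0,I(\theta)^{-1})$. For \eqref{family} we have $S_\theta(k)=(k-\mu)/\theta$ and $I(\theta)=\sigma^2/\theta^2$.

The density approach \cite{leyswan,fischer} gives the Stein operator
\begin{align*}
\mathcal{A}_\theta f(k)=\theta\,\frac{h(k+1)}{h(k)}f(k+1)-f(k),
\end{align*}
for test functions with $f(a)=0$. We let the test function depend on a second argument. For $x,y\in U$ put
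\begin{align}\label{def_f}
f(x,y)=\sum_{s=a}^{\min\{x-1,y\}}(x+y-2s)\frac{h(s)h(x+y-s)}{h(x)h(y)},\qquad g(x,y)=\frac{h(x+1)}{h(x)}f(x+1,y),
\end{align}
with $g(b,y)=0$. These are finite sums which do not depend on $\theta$. The upper limit can be replaced by $x-1$, because the terms with $y<s<x$ cancel in pairs. Applying $\mathcal{A}_\theta$ in the first argument gives $K_\theta=\theta g-f$, and the solution of $\av{K_\theta}=0$ is
\begin{align}\label{estimator}
\hat\theta_n=\frac{\av{f}}{\av{g}}.
\end{align}
Here and below an estimator is given an arbitrary value if its denominator is not invertible. The next theorem is the case $d=1$ of Theorem \ref{thm_multi}, and we refer to the proof given there.

\begin{Theorem}\label{thm_uni}
For all $\theta\in\Theta$ and $x,y\in U$,
\begin{align*}
\E[K_\theta(X,y)]=0,\qquad \E[K_\theta(x,Y)]=\mu-x,\qquad \theta\,\E[g(X,Y)]=\sigma^2 .
\end{align*}
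If $\E[K_\theta(X,Y)^2]<\infty$, then the estimator \eqref{estimator} is efficient at $\theta$.
\end{Theorem}

\begin{Remark}\label{rem_moment}
The moment condition holds for all $\theta\in\Theta$ in each of three cases.
\begin{description}
\item[(a)] $b<\infty$.
\item[(b)] $h$ is \textit{log-concave}, that is, $h(k)^2\ge h(k-1)h(k+1)$ for all $k$. Indeed, every ratio in the sum \eqref{def_f} is then at most $1$ and $h(x+1)/h(x)$ is bounded, so $K_\theta$ grows at most polynomially.
\item[(c)] $h(k)^{1/k}$ has a finite positive limit. Then $K_\theta(x,y)=O(e^{\varepsilon(x+y)})$ for every $\varepsilon>0$, and $X$ has a finite exponential moment.
\end{description}
If finite endpoints are unknown, they can be replaced by the sample minimum and maximum as in \cite{fischer}. These equal $a$ and $b$ with probability tending to one, so \eqref{efficient} is not affected.
\end{Remark}

In the examples we write $N=x+y$. The summation formulas are verified by taking differences in $x$ for fixed $N$.

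\begin{Example}\label{ex_poisson}
For the Poisson distribution truncated to $\{a,\ldots,b\}$ we have $h(k)=1/k!$ on $U$. Since $\sum_{s<x}(N-2s)\binom Ns=x\binom Nx$, we obtain
\begin{align*}
f(x,y)=x-c\binom Nc\bigg/\binom Nx,\qquad c=\max\{a,N-b\}.
\end{align*}
Without truncation, \eqref{estimator} is the sample mean. For the zero-truncated distribution the MLE solves a transcendental equation, whereas our efficient estimator is
\begin{align*}
\hat\theta_n=\sum_{j\neq l}\bigg(X_j-(X_j+X_l)\binom{X_j+X_l}{X_j}^{-1}\bigg)\bigg/\sum_{j\neq l}\bigg(1-\binom{X_j+X_l}{X_j}^{-1}\bigg).
\end{align*}
\end{Example}

\begin{Example}\label{ex_log}
For the logarithmic distribution, $h(k)=1/k$ on $\mathbb{N}$, and Remark \ref{rem_moment}(c) applies. With the harmonic numbers $H_k$ we get
\begin{align*}
f(x,y)=xy\,(H_{x-1}+H_y-H_{x+y-1}),\qquad g(x,y)=xy\,(H_x+H_y-H_{x+y}).
\end{align*}
\end{Example}

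\begin{Example}\label{ex_bessel}
For the Bessel distribution, $h(k)=1/k!^2$ is log-concave and $\sum_{s<x}(N-2s)\binom Ns^2=\frac{x^2}{N}\binom Nx^2$. Hence $f(x,y)=x^2/(x+y)$ and $g(x,y)=1/(x+y+1)$, which gives \eqref{bessel}.
\end{Example}

\begin{Example}\label{ex_normal}
The construction has a continuous analog, which we verify for the normal distribution $N(\theta,1)$ truncated to $(0,\infty)$. Its mean is $\mu=\theta+\varphi(\theta)/\Phi(\theta)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Put $g(x,y)=1-e^{-xy}$ and $K_\theta=\partial_xg+(\theta-x)g$. Integration by parts gives $\E[K_\theta(X,y)]=0$, and
\begin{align*}
\E[K_\theta(x,Y)]=\theta-x-\frac{1}{\Phi(\theta)}\int_0^\infty\partial_y\big(e^{-xy}\varphi(y-\theta)\big)\,dy=\mu-x.
\end{align*}
Multiplying by $x$ and integrating by parts once more yields $\E[g(X,Y)]=\sigma^2$. The last paragraph of the proof of Theorem \ref{thm_multi}, with $D=1$, now shows that
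\begin{align*}
\hat\theta_n=\sum_{j\neq l}\big(X_j-(X_j+X_l)e^{-X_jX_l}\big)\Big/\sum_{j\neq l}\big(1-e^{-X_jX_l}\big)
\end{align*}
is efficient at every $\theta\in\R$.
\end{Example}

\section{Multivariate distributions}\label{sec_multi}
Now let $U=\prod_{i=1}^d\{a_i,\ldots,b_i\}$ with $0\le a_i<b_i\le\infty$. We consider \eqref{family} with $\theta\in(0,\infty)^d$ and $\theta^k=\prod_i\theta_i^{k_i}$. The function $h$ is positive on $U$ and otherwise arbitrary, so the coordinates can depend on each other in any way. Let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $X$, and let $D=\operatorname{diag}(\theta)$. Then $S_\theta(k)=D^{-1}(k-\mu)$ and $I(\theta)=D^{-1}\Sigma D^{-1}$.

For $s,t\in U$ let $\gamma_{st}$ be the shortest lattice path from $s$ to $t$ which adjusts one coordinate after the other. The order of the coordinates may be any fixed function of $s+t$. Put $\gamma_{st}^{(i)}(x)=1$ if the path steps from $x-e_i$ to $x$, $\gamma_{st}^{(i)}(x)=-1$ if it steps from $x$ to $x-e_i$, and $\gamma_{st}^{(i)}(x)=0$ otherwise. For $x,y\in U$ we define the $\R^d$-valued test functions
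\begin{align}\label{def_fi}
f_i(x,y)=\frac12\sum_{\substack{s,t\in U\\ s+t=x+y}}\gamma^{(i)}_{st}(x)\,(t-s)\,\frac{h(s)h(t)}{h(x)h(y)},\qquad i=1,\ldots,d.
\end{align}
In every dimension this is a finite sum over a single integer. For the order $1,\ldots,d$, say, the pairs which contribute are of the form
\begin{align*}
s=(y_1,\ldots,y_{i-1},r,x_{i+1},\ldots,x_d),\qquad t=x+y-s,
\end{align*}
and for these $\gamma^{(i)}_{st}(x)=\ind\{r<x_i\}-\ind\{r>y_i\}$. In particular, \eqref{def_fi} reduces to \eqref{def_f} for $d=1$.

Let $f=\sum_if_i$, and let $G(x,y)$ be the $d\times d$ matrix whose $i$th column is $f_i(x+e_i,y)\,h(x+e_i)/h(x)$, read as zero if $x+e_i\notin U$. Applying the Stein operator of the $i$th coordinate to $f_i$ and summing over $i$ gives $K_\theta=G\theta-f$. Our estimator is
\begin{align}\label{estimator_multi}
\hat\theta_n=\av{G}^{-1}\av{f}.
\end{align}
We write $\bar K_\theta(x,y)=(K_\theta(x,y)+K_\theta(y,x))/2$. The following theorem is our main result.

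\begin{Theorem}\label{thm_multi}
For all $\theta\in\Theta$ and $x,y\in U$,
\begin{align}\label{identities}
\E[K_\theta(X,y)]=0,\qquad \E[K_\theta(x,Y)]=\mu-x,\qquad \E[G(X,Y)]D=\Sigma.
\end{align}
If $\E\Vert K_\theta(X,Y)\Vert^2<\infty$, in particular if $U$ is finite, then the estimator \eqref{estimator_multi} is efficient at $\theta$. Moreover, whenever $\av{G}$ is invertible,
\begin{align}\label{expansion}
\av{G}(\hat\theta_n-\theta)=\overline X-\mu+R_n,
\end{align}
where $R_n=\mu-\overline X-\av{K_\theta}$ satisfies $\E\Vert R_n\Vert^2\le\frac{2}{n(n-1)}\E\Vert\bar K_\theta(X,Y)\Vert^2$.
\end{Theorem}

\begin{proof}
Write $p=p_\theta$, and for $x,y\in\mathbb{Z}^d$ put
\begin{align*}
W_i(x,y)=\frac12\sum_{\substack{s,t\in U\\ s+t=x+y}}p(s)p(t)\,(t-s)\,\gamma^{(i)}_{st}(x).
\end{align*}
If $x$ lies on $\gamma_{st}$, then both $x$ and $s+t-x$ lie in the box spanned by $s$ and $t$, which is contained in $U$. Hence $W_i(x,y)=0$ unless $x$, $x-e_i$ and $y$ belong to $U$. The path $\gamma_{st}$ has $\Vert t-s\Vert_1$ steps and $X$ has finite second moments, so all sums below converge absolutely.

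Let $x,y\in U$. If $s+t=x+y$, then $p(s)p(t)/(p(x)p(y))=h(s)h(t)/(h(x)h(y))$. Therefore $p(x)p(y)f_i(x,y)=W_i(x,y)$. In the same way, $p(x)p(y)$ times the $i$th column of $G(x,y)D$ equals $W_i(x+e_i,y)$. Thus
\begin{align}\label{divergence}
p(x)p(y)K_\theta(x,y)=\sum_{i=1}^d\big(W_i(x+e_i,y)-W_i(x,y)\big).
\end{align}
The sum of \eqref{divergence} over $x$ telescopes to zero, which is the first identity. Summing over $y$ instead removes the constraint on $s+t$. The number of steps of $\gamma_{st}$ which leave $x$, minus the number of those which enter $x$, is
\begin{align*}
\sum_{i=1}^d\big(\gamma^{(i)}_{st}(x+e_i)-\gamma^{(i)}_{st}(x)\big)=\ind\{s=x\}-\ind\{t=x\}.
\end{align*}
Consequently,
\begin{align*}
p(x)\,\E[K_\theta(x,Y)]=\frac12\sum_{s,t\in U}p(s)p(t)(t-s)\big(\ind\{s=x\}-\ind\{t=x\}\big)=p(x)(\mu-x).
\end{align*}
Finally, $\sum_x\gamma^{(i)}_{st}(x)=t_i-s_i$. The $i$th column of $\E[G(X,Y)]D$ is therefore $\frac12\E[(Y-X)(Y_i-X_i)]$, which is the $i$th column of $\Sigma$. This proves \eqref{identities}, and also that $G$ is integrable.

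Equation \eqref{expansion} is a rewriting of $\av{G}\hat\theta_n=\av{f}$. We have $R_n=-\av{K^\circ}$ with $K^\circ(x,y)=\bar K_\theta(x,y)+(x+y)/2-\mu$. By \eqref{identities}, $K^\circ$ has mean zero in each argument when the other one is fixed. Its values at distinct unordered pairs of observations are thus uncorrelated, and $\E\Vert K^\circ\Vert^2\le\E\Vert\bar K_\theta\Vert^2$. This gives the bound on $R_n$, and so $\sqrt nR_n\to0$ in probability. By the law of large numbers for $U$-statistics \cite[Section 5.4]{serfling}, $\av{G}\to\Sigma D^{-1}$, which is invertible. Hence $\sqrt n(\hat\theta_n-\theta)=\sqrt n\,D\Sigma^{-1}(\overline X-\mu)+o_\PP(1)$, which is \eqref{efficient}.
\end{proof}

\begin{Example}
For the negative multinomial distribution with known $r$, truncated to a finite rectangle, we have $h(k)=\Gamma(r+\sum_ik_i)/\prod_ik_i!$ on $U$. This is the model for which \cite{fischer} reports both a substantial loss of efficiency and frequent failure of the numerical MLE. The normalizing constant is a sum of $\prod_i(b_i-a_i+1)$ terms. The estimator \eqref{estimator_multi} is efficient for every rectangle and every parameter, and each $f_i$ is a sum of at most $b_i-a_i+1$ terms.
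\end{Example}

The sample size at which efficiency sets in does not have to grow with the cardinality of $U$. The next theorem bounds it by the quantity which governs canonical path arguments for Markov chains.

\begin{Theorem}\label{thm_poly}
Let $U=\{0,1\}^d$ and $\Gamma,\kappa\ge1$. Suppose that $h(s)h(t)\le\Gamma\,h(x)h(s+t-x)$ for all $s,t\in U$ and all $x$ on $\gamma_{st}$, and that $p_\theta(k)\le\kappa\,p_\theta(k')$ for all neighbors $k,k'\in U$. If $\delta\in(0,1)$ and $n\ge384\kappa^4\Gamma^2d^4/\delta$, then with probability at least $1-\delta$,
\begin{align*}
\big\Vert\sqrt n\,\Sigma^{1/2}D^{-1}(\hat\theta_n-\theta)-\sqrt n\,\Sigma^{-1/2}(\overline X-\mu)\big\Vert\le\frac{62\,\kappa^2\Gamma d^{5/2}}{\delta\sqrt n}.
\end{align*}
\end{Theorem}

\begin{proof}
At most two pairs contribute to \eqref{def_fi}, so $\Vert f_i\Vert\le\Gamma\sqrt d$. Hence $\Vert GD\Vert_F\le\kappa\Gamma d$ in the Frobenius norm, and $\Vert K_\theta\Vert\le2\kappa\Gamma d^{3/2}$. The conditional variance of one coordinate of $X$ given the others is at least $1/(4\kappa)$. Thus $u^\top\Sigma u\ge\max_iu_i^2/(4\kappa)$, and $\Vert\Sigma^{-1}\Vert\le4\kappa d$.

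Put $M_n=\av{G}D$ and $\eta_0=\Sigma^{-1}(\overline X-\mu)$. The variance of a $U$-statistic of order two is at most $2/n$ times that of its kernel \cite[Section 5.2]{serfling}. Together with Theorem \ref{thm_multi} this gives
\begin{align*}
\E\Vert M_n-\Sigma\Vert_F^2\le\frac{2\kappa^2\Gamma^2d^2}{n},\qquad \E\Vert R_n\Vert^2\le\frac{16\kappa^2\Gamma^2d^3}{n^2},\qquad \E\Vert\eta_0\Vert^2\le\frac{4\kappa d^2}{n}.
\end{align*}
With probability at least $1-\delta$, none of the three squared norms exceeds $3/\delta$ times its bound. On this event $\Vert M_n-\Sigma\Vert\le1/(8\kappa d)$, so $\Sigma^{-1/2}M_n\Sigma^{-1/2}$ has an inverse of norm at most $2$. By \eqref{expansion}, the vector $\eta=D^{-1}(\hat\theta_n-\theta)$ satisfies $M_n(\eta-\eta_0)=R_n-(M_n-\Sigma)\eta_0$. Therefore
\begin{align*}
\Vert\Sigma^{1/2}(\eta-\eta_0)\Vert\le4\sqrt{\kappa d}\,\big(\Vert R_n\Vert+\Vert M_n-\Sigma\Vert\Vert\eta_0\Vert\big)\le4\big(\sqrt{48}+\sqrt{72}\big)\frac{\kappa^2\Gamma d^{5/2}}{\delta n}.\tag*{\qedhere}
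\end{align*}
\end{proof}

\begin{Example}
Take any graph with $d$ edges and identify $k\in\{0,1\}^d$ with a subgraph. Let $h(k)=\beta^{\,o(k)}$, where $o(k)$ is the number of vertices of odd degree in $k$ and $\beta\in(0,1]$ is known. For $\theta\in(0,1)^d$, the constant $Z(\theta)$ is, up to an explicit factor, the partition function of a ferromagnetic Ising model, whose exact evaluation is $\#$P-hard \cite{js93}.

We use the paths of \cite{js93}. The symmetric difference $s\oplus t$ is determined by $s+t$. Split it into edge-disjoint trails, each of which is closed or joins two vertices of odd degree in $s\oplus t$, and order the coordinates trail by trail along these trails. Let $x$ lie on $\gamma_{st}$ and let $y=s+t-x$. A vertex of odd degree in $s\oplus t$ contributes $1$ to both $o(s)+o(t)$ and $o(x)+o(y)$. Any other vertex has the same parity in $s,t,x$ and $y$, unless it is one of the two ends of the trail segment that is currently being changed. Hence $o(x)+o(y)\le o(s)+o(t)+4$. Theorem \ref{thm_poly} applies with $\Gamma=\beta^{-4}$ and $\kappa=\beta^{-2}\max_i\max\{\theta_i,1/\theta_i\}$. Thus one linear solve attains the Cram\'er--Rao bound for all $d$ edge weights, from a sample of size polynomial in $d$ and $\kappa$ and without any simulation.
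\end{Example}

We turn to families which are not of the form \eqref{family}. Let $p_\theta=q_\theta/Z(\theta)$ be positive on the rectangle $U$, where $\theta$ ranges over an open subset of $\R^m$ and $q_\theta(k)$ is continuously differentiable in $\theta$. We call the family \textit{regular} if $\theta\mapsto\sqrt{p_\theta}\in\ell^2(U)$ is continuously differentiable and $I(\theta)$ is invertible. Put $\psi_\theta=\nabla_\theta\log q_\theta$. Define $f_{\theta,i}$ by \eqref{def_fi}, with $q_\theta$ in place of $h$ and $\psi_\theta(t)-\psi_\theta(s)$ in place of the factor $t-s$, and let
\begin{align*}
K_\theta(x,y)=\sum_{i=1}^d\bigg(\frac{q_\theta(x+e_i)}{q_\theta(x)}f_{\theta,i}(x+e_i,y)-f_{\theta,i}(x,y)\bigg).
\end{align*}
Let $\hat I_n(\theta)$ be the sample covariance matrix of $\psi_\theta(X_1),\ldots,\psi_\theta(X_n)$. None of these quantities involves $Z(\theta)$.

\begin{Theorem}\label{thm_general}
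Suppose that the family is regular, that $\E_\theta\Vert X\Vert^2<\infty$ for all $\theta$, and that $\E_\theta\Vert K_\theta(X,Y)\Vert^2$ is locally bounded in $\theta$. Let $\tilde\theta_n$ be a $\sqrt n$-consistent estimator, for instance a Stein estimator, rounded to the grid $n^{-1/2}\mathbb{Z}^m$. Then
\begin{align*}
\hat\theta_n=\tilde\theta_n-\hat I_n(\tilde\theta_n)^{-1}\av{K_{\tilde\theta_n}}
\end{align*}
is efficient at every parameter value.
\end{Theorem}

\begin{proof}
We have $S_\theta=\psi_\theta-\E_\theta[\psi_\theta(X)]$. The computation following \eqref{divergence} applies with $\psi_\theta(t)-\psi_\theta(s)$ in place of $t-s$, the sums being absolutely convergent by the Cauchy--Schwarz inequality. It gives $\E_\theta[K_\theta(X,y)]=0$ and $\E_\theta[K_\theta(x,Y)]=-S_\theta(x)$.

Let $\theta^\star$ be the true parameter, and let $\theta_n=\theta^\star+O(n^{-1/2})$ be deterministic. Under $\PP_{\theta_n}$ we obtain $\av{K_{\theta_n}}+\overline{S_{\theta_n}(X)}=O_\PP(1/n)$, as in the proof of Theorem \ref{thm_multi}. By regularity the variables $\Vert S_{\theta_n}(X)\Vert^2$ are uniformly integrable, so $\hat I_n(\theta_n)\to I(\theta^\star)$ in probability under $\PP_{\theta_n}$. In a regular model the laws of the sample under $\theta_n$ and $\theta^\star$ are mutually contiguous, and $\overline{S_{\theta_n}(X)}=\overline{S_{\theta^\star}(X)}-I(\theta^\star)(\theta_n-\theta^\star)+o_\PP(n^{-1/2})$; see \cite[Section 2.1]{bkrw}. Hence, under $\PP_{\theta^\star}$,
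\begin{align*}
\theta_n-\hat I_n(\theta_n)^{-1}\av{K_{\theta_n}}=\theta^\star+I(\theta^\star)^{-1}\overline{S_{\theta^\star}(X)}+o_\PP(n^{-1/2}).
\end{align*}
With probability arbitrarily close to one, $\tilde\theta_n$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\theta^\star$. We may therefore substitute $\tilde\theta_n$ for $\theta_n$, which is Le Cam's discretization argument.
\end{proof}

The moment conditions are automatic if $U$ is finite, which covers truncated beta negative binomial and Dirichlet negative multinomial models whenever they are regular. They also hold for the Conway--Maxwell--Poisson family $q_\theta(k)=\lambda^k/k!^\nu$ with both $\lambda,\nu>0$ unknown, by the argument of Remark \ref{rem_moment}(b).

\section{Uniformity in the truncation domain}\label{sec_uniform}
We return to $d=1$. An efficiency statement for a fixed distribution could hide a sample size which grows with the length of $U$, or which deteriorates as the mass piles up at a truncation point. We show that neither happens if $h$ is log-concave. The only relevant quantity is
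\begin{align*}
n_\theta=n\min\{1,\sigma^2\},
\end{align*}
the smaller of the sample size and the total Fisher information about $\log\theta$. In this section $C$ denotes an absolute constant whose value can change from line to line.

\begin{Theorem}\label{thm_uniform}
Let $h$ be log-concave on any finite or infinite interval $U$, and let $\theta\in\Theta$, $\delta\in(0,1)$ and $n_\theta\ge C/\delta$. With probability at least $1-\delta$, the estimator \eqref{estimator} satisfies
\begin{align*}
\bigg\vert\sqrt{nI(\theta)}\,(\hat\theta_n-\theta)-\frac{\sqrt n(\overline X-\mu)}{\sigma}\bigg\vert\le\frac{C}{\delta\sqrt{n_\theta}}.
\end{align*}
Moreover, $\sup_{z\in\R}\big\vert\PP\big(\sqrt{nI(\theta)}(\hat\theta_n-\theta)\le z\big)-\Phi(z)\big\vert\le Cn_\theta^{-1/4}$ for all $n\ge2$.
\end{Theorem}

For the proof write $p=p_\theta$, let $c$ be a mode of $p$, and put
\begin{align*}
\ell=\frac1{p(c)},\qquad r(k)=\frac{p(k+1)}{p(k)},\qquad L(k)=\log\frac{p(c)}{p(k)},\qquad k\in U.
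\end{align*}
The function $r$ is nonincreasing, with $r(k)\ge1$ for $k<c$ and $r(k)\le1$ for $k\ge c$. We first collect some standard properties of log-concave distributions.

\begin{Lemma}\label{lem_basic}\leavevmode
\begin{description}
\item[(a)] $1\le\ell^2\le1+12\sigma^2$, and $\ell p(k)\le\exp(1-\vert k-c\vert/(e\ell))$.
\item[(b)] $\PP(X\le k)\PP(X>k)\le\ell p(k)$ for $k\in U$, and $\PP(L(X)\ge u)\le2e^{-u}$ for $u\ge0$.
\item[(c)] $\E\vert X-c\vert^3\le C\ell\sigma^2$.
\end{description}
\end{Lemma}

\begin{proof}
(a) Adding an independent uniform variable on $(0,1)$ to $X$ gives a density bounded by $1/\ell$. Its variance $\sigma^2+1/12$ is therefore at least $\ell^2/12$. For $m=\lfloor e\ell\rfloor$, unimodality gives $p(c\pm m)\le1/(m+1)\le p(c)/e$. Log-concavity then yields $p(c\pm jm)\le p(c)e^{-j}$ for all $j\ge0$, and the second bound follows.

(b) The monotonicity of $r$ implies, for $j\ge0$,
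\begin{align}\label{submult}
p(k+j)\le\ell p(k)p(c+j)\quad\text{if }k\ge c,\qquad p(k-j)\le\ell p(k)p(c-j)\quad\text{if }k\le c.
\end{align}
Summing over $j$ gives $\PP(X\ge k)\le\ell p(k)=e^{-L(k)}$ for $k\ge c$, and the same bound for $\PP(X\le k)$ if $k\le c$. Both claims follow.

(c) If $\sigma\ge1$, then (a) gives $\E\vert X-c\vert^3\le C\ell^3\le C\ell\sigma^2$. If $\sigma<1$, then $\ell^2\le13$, and (a) together with \eqref{submult} for $k=c\pm1$ gives $\E\vert X-c\vert^3\le C(p(c-1)+p(c+1))$. It remains to note that $p(c)(p(c-1)+p(c+1))\le\sum_{s<t}(t-s)^2p(s)p(t)=\sigma^2$.
\end{proof}

The main step is the following estimate. Both $\theta g$ and $f$ are typically of order $\ell^2$, and the point is that their difference is only of order $\ell$.

\begin{Lemma}\label{lem_kernel}
The function $g$ is symmetric, and with $\tau(x)=\theta\,\E[g(x,Y)]$ we have
\begin{align*}
\E[\bar K_\theta(X,Y)^2]\le C\ell^2,\qquad \theta^2\E[g(X,Y)^2]\le C\ell^4,\qquad \E[\tau(X)^2]\le C\ell^2\sigma^2.
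\end{align*}
\end{Lemma}

\begin{proof}
By \eqref{def_f},
\begin{align}\label{g_formula}
\theta g(x,y)=\frac1{p(x)p(y)}\sum_{\substack{s\le\min\{x,y\}\\ s+t=x+y+1}}(t-s)p(s)p(t),
\end{align}
which is symmetric. Fix $x\le y$ in $U$. Put $w=w(x,y)=\ell+\vert x-c\vert+\vert y-c\vert$, and for $j\ge0$
\begin{align*}
m_j=y-x+1+2j,\qquad u_j=\frac{p(x-j)p(y+j)}{p(x)p(y)},\qquad v_j=\frac{p(x-j)p(y+j+1)}{p(x)p(y)}.
\end{align*}
The sequences $u_j$ and $v_j$ are nonincreasing, with $u_0=1$ and $v_0=r(y)$. For $j_0=\max\{\vert x-c\vert,\vert y-c\vert\}$ we have $x-j_0\le c\le y+j_0$. Hence \eqref{submult} and Lemma \ref{lem_basic}(a) give $u_{j_0+j}\le e^{1-j/(e\ell)}$ and $v_{j_0+j}\le r(y)e^{1-j/(e\ell)}$. It follows that
\begin{align}\label{sums}
\sum_{j\ge0}u_j\le Cw,\qquad \theta g(x,y)=\sum_{j\ge0}m_jv_j\le Cr(y)w^2.
\end{align}
The factor $r(y)$ can be large, and we remove it by a shift. Since $r(y)\le r(x)$ and $\ell\ge1$,
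\begin{align}\label{shift}
p(x)p(y)r(y)^2\le p(x+1)p(y+1),\qquad w(x,y)\le3w(x+1,y+1).
\end{align}
Summing over $x\le y$ gives $\theta^2\E[g(X,Y)^2]\le C\,\E[w(X,Y)^4]\le C\ell^4$ by Lemma \ref{lem_basic}(a).

Next, \eqref{def_f} gives $f(x,y)=\sum_{j\ge1}(m_j-1)u_j$ and $f(y,x)=f(x,y)+y-x$. Rearranging, we obtain
\begin{align*}
\bar K_\theta(x,y)=\frac12+\sum_{j\ge0}m_j\Big(v_j-\frac{u_j+u_{j+1}}2\Big).
\end{align*}
Since $u_{j+1}\le u_j$, it follows that $\vert\bar K_\theta(x,y)\vert\le\frac12+T_1+T_2+T_3$, where
\begin{align*}
T_1=\frac12\sum_{j\ge0}m_j(u_j-u_{j+1}),\qquad T_2=\sum_{j\ge0}m_j(u_{j+1}-v_j)_+,\qquad T_3=\sum_{j\ge0}m_j(v_j-u_j)_+.
\end{align*}
Summation by parts and \eqref{sums} give $T_1=m_0/2+\sum_{j\ge1}u_j\le Cw$.

Consider a nonzero term of $T_2$ and let $k=x-j-1$. Then $v_j=u_{j+1}r(k)$ with $r(k)<1$, so $c\le k<x$. For such a term, $m_j=x+y-2k-1\le w$ and $u_{j+1}-v_j\le1-r(k)\le-\log r(k)$. Hence $T_2\le wL(x)$.

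Consider a nonzero term of $T_3$ and let $k=y+j$. Then $v_j=u_jr(k)$ with $r(k)>1$, so $y\le k<c$. For such a term, $m_j=2k+1-x-y\le w$ and
\begin{align*}
v_j-u_j=v_j(1-1/r(k))\le r(y)\min\{1,\log r(k)\}.
\end{align*}
Hence $T_3\le wr(y)(1+L(y+1))$ if $y<c$, and $T_3=0$ otherwise.

We square these bounds and sum over $x\le y$, applying \eqref{shift} to $T_3$. By the Cauchy--Schwarz inequality and Lemma \ref{lem_basic}(a)--(b),
\begin{align*}
\E[\bar K_\theta(X,Y)^2]\le C\,\E\big[w(X,Y)^2(1+L(X)+L(Y))^2\big]\le C\ell^2.
\end{align*}

Finally, summing \eqref{g_formula} over $y$ gives $p(x)\tau(x)=\sum_{s\le x<t}(t-s)p(s)p(t)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem_basic}(b)--(c),
\begin{align*}
\E[\tau(X)^2]\le\sum_{x\in U}\frac{\PP(X\le x)\PP(X>x)}{p(x)}\sum_{s\le x<t}(t-s)^2p(s)p(t)\le\ell\,\E\vert X-Y\vert^3\le C\ell^2\sigma^2.\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_uniform}]
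Put $A_n=\sqrt n(\overline X-\mu)/\sigma$, $B_n=\sqrt nR_n/\sigma$ and $Q_n=\theta\av{g}/\sigma^2-1$. By \eqref{expansion},
\begin{align*}
\sqrt{nI(\theta)}\,(\hat\theta_n-\theta)-A_n=\frac{B_n-A_nQ_n}{1+Q_n}.
\end{align*}
Lemma \ref{lem_basic}(a) gives $\ell^2/(n\sigma^2)\le13/n_\theta$. Theorem \ref{thm_multi} and Lemma \ref{lem_kernel} therefore yield $\E[B_n^2]\le C/n_\theta$. Since $\E[Q_n]=0$, the variance formula for $U$-statistics gives, for $n_\theta\ge1$,
\begin{align*}
\E[Q_n^2]\le\frac{4\E[\tau(X)^2]}{n\sigma^4}+\frac{2\theta^2\E[g(X,Y)^2]}{n(n-1)\sigma^4}\le\frac C{n_\theta}.
\end{align*}
With probability at least $1-\delta$ we thus have $A_n^2\le3/\delta$ and $B_n^2,Q_n^2\le C/(\delta n_\theta)$. If $\delta n_\theta$ exceeds a suitable absolute constant, then $\vert Q_n\vert\le1/2$ on this event, and the first claim follows.

By Lemma \ref{lem_basic}(c), $\E\vert X-\mu\vert^3\le C\ell\sigma^2$. The Berry--Esseen theorem shows that the distribution function of $A_n$ is within $C/\sqrt{n_\theta}$ of $\Phi$. The second claim follows from the first with $\delta=n_\theta^{-1/4}$, and it is trivial for bounded $n_\theta$.
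\end{proof}

\section{Estimators based on single averages}\label{sec_single}
It remains to show that the second average is needed. For the simplest Stein estimators this can be seen directly.

\begin{Remark}
Consider \eqref{family} with $d=1$, and suppose that a ratio $\overline{B(X)}/\overline{A(X)}$ of square-integrable statistics with $\E[A(X)]\neq0$ is efficient on an interval of parameters. By the delta method, $\theta A-B$ is an affine function on $U$ for each such $\theta$, so $A$ and $B$ are affine. Comparing coefficients in $\sum_k(\theta A(k)-B(k))h(k)\theta^k=0$ gives $B(a)=0$ and $h(k+1)/h(k)=(\alpha+\beta k)/(k+1-a)$ for some $\alpha,\beta$. Up to a shift, the family is therefore an untruncated Poisson, binomial or negative binomial family.
\end{Remark}

For a general statement we have to specify what an explicit formula is. We fix an o-minimal expansion of the real field \cite{dries} and call a set or a map \textit{explicit} if it is definable in this structure, with real parameters allowed. Two cases are of interest.
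\begin{description}
\item[(i)] The semialgebraic maps. They include the solution of any system of Stein equations which is polynomial in $\theta$, and the generalized method of moments based on finitely many such equations.
\item[(ii)] The maps definable in $\R_{\mathrm{an},\exp}$, which is o-minimal by \cite{driesmiller}. They include everything built from arithmetic operations, roots, $\exp$, $\log$, analytic functions restricted to compact boxes, and case distinctions. This class is also closed under solving equations and minimizing, whenever the solution is unique.
\end{description}

In this section we allow any natural exponential family, discrete or not. Its density is $\exp(\eta(\theta)^\top x)/Z(\theta)$ with respect to a measure on $\R^d$ which is not concentrated on a hyperplane. Here $\eta$ is a diffeomorphism from an open set $\Theta_0\subset\R^d$ onto an open set of natural parameters, and we assume that $\Theta_0$ is explicit. The mean function $\mu(\theta)$ is then a diffeomorphism, and the likelihood equation reads $\mu(\theta)=\overline X$.

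\begin{Theorem}\label{thm_single}
The following statements are equivalent.
\begin{description}
\item[(a)] There is an estimator $\Psi(\overline{T(X)})$ which is efficient at every $\theta\in\Theta_0$. Here $T$ is any $\R^m$-valued statistic with finite second moments, $m$ is arbitrary, and $\Psi$ is an explicit $C^1$ map on an open set containing $\{\E_\theta[T(X)]\,\vert\,\theta\in\Theta_0\}$.
\item[(b)] The mean function $\mu$ is explicit on $\Theta_0$.
\end{description}
\end{Theorem}

\begin{proof}
If (b) holds, then $\Psi=\mu^{-1}$ is explicit and we take the MLE.

Assume (a). After composing $\Psi$ with an affine map, we may assume that $T(x)=(x,T'(x))$, where the constant $1$ and the components of $T$ are linearly independent modulo null sets. Write $z=(z_1,z_2)$ for the corresponding arguments of $\Psi$, and let $z(\theta)=\E_\theta[T(X)]$. Comparing \eqref{efficient} with the delta method gives $\Psi(z(\theta))=\theta$ and
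\begin{align*}
\nabla\Psi(z(\theta))\big(T(X)-z(\theta)\big)=I(\theta)^{-1}S_\theta(X)\qquad\text{almost surely}.
\end{align*}
The right-hand side is affine in $X$. By linear independence, $z(\theta)$ belongs to the explicit set
\begin{align*}
V=\{z\,\vert\,\partial\Psi/\partial z_2(z)=0\}.
\end{align*}
Note that the map $\theta\mapsto z(\theta)$ need not be explicit, since $T$ is arbitrary. This is the reason for passing to $V$.

The explicit map $H(z)=(\Psi(z),z_1)\in\R^{2d}$ has rank at most $d$ at every point of $V$. By $C^1$ cell decomposition \cite[Chapter 7]{dries}, $V$ is a finite union of explicit $C^1$ manifolds on each of which the restriction of $H$ has constant rank, and this rank is at most $d$. Hence $H(V)$ is an explicit set of dimension at most $d$. It contains the graph of $\mu$, because $H(z(\theta))=(\theta,\mu(\theta))$.

Take a cell decomposition of $\R^{2d}$ which is compatible with $H(V)$ and $\Theta_0\times\R^d$, and project it to the first $d$ coordinates. Over an open cell $O\subset\Theta_0$, the set $H(V)$ consists of finitely many disjoint graphs of continuous explicit maps $O\to\R^d$. As $\mu$ is continuous and $O$ is connected, $\mu$ coincides on $O$ with one of them. There are finitely many open cells, and their union is dense in $\Theta_0$. The graph of $\mu$ is therefore the closure in $\Theta_0\times\R^d$ of an explicit set, and so it is explicit.
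\end{proof}

Let us revisit the examples of Section \ref{sec_uni}.

\begin{Example}
The zero-truncated Poisson distribution has mean $\theta/(1-e^{-\theta})$, and the logarithmic distribution has mean $-\theta/((1-\theta)\log(1-\theta))$. Neither function is algebraic on any interval. By case (i), no semialgebraic $C^1$ function of finitely many sample means is efficient on an interval of parameters. In particular, no choice of test function makes the Stein estimators of \cite{fischer} efficient for these families. The rational estimators of Examples \ref{ex_poisson} and \ref{ex_log} are efficient for all parameters.
\end{Example}

\begin{Example}
In case (ii) we use a result from \cite[Section 5]{dmm}: if a function on a half-line is definable in $\R_{\mathrm{an},\exp}$ and has an asymptotic expansion $\sum_{k\ge0}c_kt^{-k}$ as $t\to\infty$, then $\sum_kc_kz^k$ has a positive radius of convergence.

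For the Bessel distribution, $2\mu(t^2/4)/t=I_0'(t)/I_0(t)$. The classical expansion
\begin{align*}
I_0(t)\sim\frac{e^t}{\sqrt{2\pi t}}F(1/t),\qquad F(z)=\sum_{k\ge0}\frac{((2k-1)!!)^2}{k!\,8^k}z^k,
\end{align*}
can be differentiated termwise. Thus $I_0'(t)/I_0(t)\sim1-z/2-z^2F'(z)/F(z)$ with $z=1/t$. If this series converged, so would $F$, but $F$ has radius of convergence zero. For the truncated normal distribution, $1/(\mu(-t)+t)$ is the Mills ratio, whose expansion $\sum_k(-1)^k(2k-1)!!\,t^{-2k-1}$ diverges as well.

In both models, therefore, no elementary $C^1$ function of finitely many sample means is efficient on the whole parameter space, even if it may be defined implicitly. The double averages in \eqref{bessel} and in Example \ref{ex_normal} are efficient on the whole parameter space.
\end{Example}

\end{document}
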